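\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{AS\arabic{assumption}}
\DeclareMathOperator{\E}{E}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}

\title{Competing with the best path for sequential Monte Carlo:\\
finite sample bounds and the complexity of path selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study path selection for sequential Monte Carlo (SMC) when the candidate
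distributions, each with a positive density and an invariant Markov kernel, form
a finite graph. Suppose that along some unknown simple path of at most $S$ steps,
SMC with $N$ particles is likely to estimate the final normalizing constant
accurately and to underestimate no intermediate one by more than a factor
$\kappa$. We give an algorithm that, knowing $N$, $S$ and $\kappa$ but not the
path, attains this accuracy up to a constant factor and an additive $\epsilon$,
both for the normalizing constant and for bounded expectations. Its cost is
polynomial in $N$, $S$, $\kappa$, $1/\epsilon$ and the size of the graph, and no
kernel is assumed to mix. The algorithm does not produce a path, and we show that
it cannot be expected to: unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time
method always finds a path that is within a polynomial of the best. The
polynomial dependence on $\kappa$ is also necessary. If the unknown path has
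bounded $L_2$ steps and kernels that mix from warm starts, selection becomes
tractable, and we find an accurate path with no more steps, whatever the kernels
do elsewhere in the graph.
\end{abstract}

\section{Introduction}

An SMC sampler \cite{DDJ} reaches its target $\pi$ through a path of
interpolating distributions, and its cost can change by an exponential factor
when the path is changed. For a Gaussian target, Marion, Mathews and Schmidler
\cite{MMS}, following Gelman and Meng \cite{GM}, showed that a second path
parameter improves the dependence on the location of the target from roughly
linear to logarithmic. In spin systems, the choice of interpolation can decide
whether a first-order phase transition is met at all \cite{BR}. These paths were
found by hand. Finite sample theory is well developed for a path that is given,
under global mixing \cite{MMS,LCV} or mixing within modes \cite{Sch,PJT,MS}.
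Much less is known about finding one. The adaptive bound of \cite{MMS}, which
concerns the effective sample size rule \cite{ZJA}, assumes bounded weights and
a mixing time bound for every candidate. It leaves open how the selected path
compares with the best one. Methods that search families with several parameters
\cite{Thesis,SRCB} optimize a measure of distance along the path, and do not
guarantee that the kernels perform well on the path they return.

We ask whether one algorithm can do essentially as well as SMC on the best path,
without being told which path that is. The candidates are the vertices of a
graph, such as a grid of temperatures and external fields. There may be
exponentially many paths. Away from the best one, the weights may have infinite
variance and the kernels may trap the particles in regions of negligible
probability. Such traps need not be visible in the effective sample size.

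Our first result answers the question positively, up to polynomial factors. The
hypothesis is only that SMC works on some simple path: it is accurate for the
final normalizing constant and does not badly underestimate the intermediate
ones. For a graph with $n$ vertices and bounded degree, and at fixed tolerances,
our cost is $n^2$ times the square of the cost of that SMC run, up to a
logarithm. The algorithm needs upper bounds on the parameters of the run. It
needs no bound on mixing times, importance weights or normalizing constants.

We then ask whether a good path can actually be selected. Under the same
hypothesis this is NP-hard, even if all weights lie between $1/2$ and $2$. So
matching the best path is easier than finding it. Selection is tractable under
conditions like those of \cite{MMS}, namely bounded $L_2$ distances and mixing
from warm starts. It is enough that they hold along one unknown path, and the
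path we select has no more steps than that one. We close with a mean field model
in which every fixed tempering ladder has exponential cost, while both of our
algorithms run in polynomial time.

\section{Error bounds relative to the best path}
\label{sec:bounds}

This section fixes the setting and states the two upper bounds. The algorithms
are described in Section~\ref{sec:alg}.

\subsection{Notation}

\paragraph{Candidate graph:} We are given an undirected graph with $n$ vertices
and degrees at most $M$. Each vertex $v$ carries a strictly positive integrable
function $q_v$ on a measure space $(\X,\mathcal B,\lambda)$, with unknown integral
$z_v$. It also carries a Markov kernel $K_v$ that leaves
$\mu_v=q_v\lambda/z_v$ invariant. The kernel represents a whole mutation step, so
it may consist of many MCMC transitions. It need not be reversible or ergodic.
The \emph{source} $o$ has $z_o=1$ and $K_o(x,\cdot)=\mu_o$. The \emph{target}
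$*\neq o$ has $\mu_*=\pi$.

\paragraph{Paths:} A path is a sequence $v_0=o,v_1,\dots,v_S$ in which
consecutive vertices are adjacent. It is \emph{simple} if no vertex is repeated.
Along a path we abbreviate $\mu_{v_s}$ to $\mu_s$, and likewise for $q$, $z$ and
$K$. The weights are $w_s=q_s/q_{s-1}$ and the normalized weights are
$\bar w_s=d\mu_s/d\mu_{s-1}$. As in \cite{MMS}, the $L_2$ distance of step $s$ is
$\mu_{s-1}(\bar w_s^2)$.

\paragraph{Cost:} We count evaluations of the $q_v$ and draws from the $K_v$. The
notation $\bigO^*$ hides logarithmic factors.

\subsection{Sequential Monte Carlo}

SMC starts from independent draws $X_0^1,\dots,X_0^N$ from $\mu_0$, with
$\hat z_0=1$. At step $s$ it sets
$\hat z_s=\hat z_{s-1}N^{-1}\sum_i w_s(X^i_{s-1})$. It then draws
$\tilde X_s^{1},\dots,\tilde X_s^N$ from the current particles by multinomial
resampling with weights $w_s$, and moves them independently to
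$X^i_s\sim K_s(\tilde X^i_s,\cdot)$. The estimate $\hat f$ of $\pi(f)$ is the
average of $f$ over the final particles.

Let $X^i_{0:s}$ be the ancestral line of $X^i_s$. We use the standard
unbiasedness identity \cite{DM}: for $\varphi\ge0$,
\begin{equation}\label{eq:unbiased}
\E\Big[\frac{\hat z_s}{N}\sum_{i=1}^N\varphi(X^i_{0:s})\Big]
=\int\varphi(x_{0:s})\,\mu_0(dx_0)\prod_{r=1}^s w_r(x_{r-1})K_r(x_{r-1},dx_r).
\end{equation}
In particular $\hat z_sN^{-1}\sum_if(X^i_s)$ and
$\hat z_sN^{-1}\sum_if(\tilde X^i_s)$ both have mean $z_s\mu_s(f)$.

\subsection{Error bounds without mixing assumptions}

Let $\kappa\ge1$ and $0\le\eta\le1/4$. Our first assumption says that SMC works
on some path.

\begin{assumption}\label{as:works}
There is a simple path from $o$ to $*$ with $S^*\le S$ steps on which SMC with $N$
particles satisfies
\[
\Pr\big(\hat z_s\ge z_s/\kappa\text{ for all }s\le S^*,\text{ and }
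\hat z_{S^*}\ge(1-\eta)z_*\big)\ge1-\eta .
\]
\end{assumption}

The algorithm of Section~\ref{sec:network}, which we call \emph{network
tempering}, receives $N$, $S$, $\kappa$ and a tolerance $\epsilon$. It does not
receive the path.

\begin{theorem}[Error bound relative to the best path]\label{thm:oracle}
Assume \ref{as:works}, and fix $\epsilon\in(0,1]$ and a function $f$ with
$|f|\le1$. With probability at least $3/4$, network tempering returns estimates
with
\[
|\hat f-\pi(f)|\le8\eta+\epsilon\qquad\text{and}\qquad
|\hat z/z_*-1|\le4\eta+\epsilon .
\]
On every run its cost is
\begin{equation}\label{eq:cost}
\bigO\Big(n^2M^2\big[\kappa^7(NS)^2+\kappa^3NS\,\epsilon^{-4}\big]\log(nMS)\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:oracle}. Any finite sample bound that verifies
\ref{as:works} for a known path now applies, at polynomial cost, when that path
is only known to exist in the graph.

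The term in $\eta$ can be made small under a second moment condition. For
$0\le r<s$ define
\begin{equation}\label{eq:h}
h_{s-1,s}=\bar w_s,\qquad h_{r-1,s}=\bar w_r\,K_rh_{r,s},\qquad
\sigma^2=\sum_{s=1}^{S^*}\sum_{r=0}^{s-1}\mu_r(h_{r,s}^2).
\end{equation}
The inner sum, less $s$, is the usual asymptotic variance of $\hat z_s/z_s$.

\begin{corollary}[Randomized approximation scheme]\label{cor:ras}
Suppose some simple path from $o$ to $*$ with at most $S$ steps has
$\sigma^2\le V$, where $S$ and $V$ are known. Then $\pi(f)$ for $|f|\le1$ can be
estimated to error $\epsilon$, and $z_*$ to relative error $\epsilon$, with
probability at least $3/4$ at cost $\bigO^*(n^2M^2S^2V^2\epsilon^{-7})$.
\end{corollary}

This covers paths on which the kernels never cross between modes. As an idealized
form of the setting of \cite{Sch,PJT,MS}, partition $\X$ into cells that have
probability at least $\theta$ under every $\mu_s$. For $s\ge1$ let $K_s$ draw from
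$\mu_s$ conditioned on the current cell, and let all $L_2$ distances be at most
$\cE^{-1}$. Backward induction gives
$K_rh_{r,s}=\mu_s(A)/\mu_r(A)\le1/\theta$ on each cell $A$ for $r\geq 1$. Hence
$\sigma^2\le S^2/(\cE\theta^2)$.

\subsection{Error bounds for a selected path}

To return a path we need more. The next assumption is of the type used in
\cite{MMS}, but it is imposed on a single unknown path.

\begin{assumption}\label{as:mix}
There is a path from $o$ to $*$ with $S^*\le S$ steps such that, for every step
$s$, $\mu_{s-1}(\bar w_s^2)\le\cE^{-1}$ and
$\|\nu K_s-\mu_s\|_{\mathrm{TV}}\le\delta$ for all probability measures
$\nu\le2\mu_s$.
\end{assumption}

If each $K_v$ consists of $t$ transitions of some chain, the second condition asks
that $t$ reach the warm start mixing time at the vertices of this path.

\begin{theorem}[Selection of a short path]\label{thm:select}
Fix $\epsilon\in(0,1]$ and put $\xi=\epsilon/(8S)$ and
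$N=\lceil16\log(6/\xi)/(\cE\xi^2)\rceil$. Assume \ref{as:mix} with
$\delta\le\cE\xi^3/(60N)$. Given $S$, $\cE$ and $\epsilon$, the algorithm of
Section~\ref{sec:dp} has cost $\bigO^*(nMS^6\cE^{-1}\epsilon^{-4})$. With
probability at least $7/8$ it returns a path from $o$ to $*$ with at most $S^*$
steps, on which a fresh run of SMC with $N$ particles satisfies
\[
\E|\hat z/z_*-1|\le\epsilon\qquad\text{and}\qquad
|\E\hat f-\pi(f)|\le\epsilon\quad\text{for all }|f|\le1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:select}. The algorithm does not know $S^*$, so
its path is no longer than the shortest one that satisfies \ref{as:mix}.
Averaging $\lceil8/\epsilon^2\rceil$ runs on that path estimates $\pi(f)$ to error
$2\epsilon$ with overall probability at least $3/4$. In comparison with the
adaptive bound of \cite{MMS}, the weights may be unbounded, the candidates need
not be ordered, mixing is required on one path only, and the number of steps is
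controlled. The price is a higher power of $S$. We know of no earlier guarantee
relative to the best path in a graph when the remaining kernels are arbitrary.

\section{The complexity of path selection}
\label{sec:lower}

Theorem~\ref{thm:oracle} returns no path, and its hypothesis involves the
intermediate distributions. We show that neither feature can be removed. The
proofs are in Appendix~\ref{app:lower}.

\subsection{Finding a good path}

Call an instance \emph{explicit} if $\X$ is finite and the input consists of the
graph, the integers $N$ and $S$ in unary, and programs that evaluate the $q_v$ and
simulate the $K_v$ in expected polynomial time.

\begin{theorem}[Hardness of path selection]\label{thm:hard}
Fix $c\ge1$. Suppose a randomized polynomial time algorithm has the following
property. On every explicit instance satisfying \ref{as:works} with $\kappa=2$ and
$\eta=1/100$, it returns with probability at least $1/2$ a path from $o$ to $*$ on
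which SMC, with some number $N'\le(nN)^c$ of particles, has
$\Pr(\hat z\ge z_*/2)\ge1/2$. Then $\mathrm{NP}=\mathrm{RP}$.

This remains true if the property is required only when $M\le4$, all kernels are
reversible, all $z_v=1$, and $1/2\le q_u/q_v\le2$ on every edge.
\end{theorem}

The returned path may be long and may repeat vertices. Bapst et al.\
\cite[Section 3.8.3]{Bapst} remark that good annealing paths for optimization
problems exist but should be hard to find, since they can encode the solution.
In Theorem~\ref{thm:hard} the estimation problem itself is easy, by
Theorem~\ref{thm:oracle}. The difficulty lies entirely in sending every particle
along the same path.

\subsection{The intermediate distributions}

\begin{proposition}[Dependence on $\kappa$]\label{prop:kappa}
For every $k\ge1$ there are a function $f$ with $|f|\le1$ and a family of
instances with $n=2k+2$ and $M\le4$ that satisfy \ref{as:works} with $N=1$,
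$S=k+1$, $\eta=0$ and $\kappa=2^k$, for which the following holds. Any algorithm
that accesses the instance only through evaluations and draws, and achieves
$|\hat f-\pi(f)|<1/2$ with probability at least $3/4$ on every member, has worst
case cost at least $\kappa/4$.
\end{proposition}

So even a path on which a single particle returns $z_*$ exactly is of no use
without some control of the intermediate estimates.

\section{Algorithms on the candidate graph}
\label{sec:alg}

\subsection{Network tempering}
\label{sec:network}

Network tempering runs simulated tempering \cite{MP,GT} on the whole graph, and
limits the time spent at each vertex. It keeps a \emph{level} $a_v\ge0$ for every
vertex, which is meant to be a lower bound on $z_v$. Initially $a_o=1$ and all
other levels are zero. Put
\[
p=\frac1{M+1},\qquad C=64\kappa,\qquad W=2\kappa N,\qquad R=4SW,\qquad
\gamma=\log(64nMS).
\]

\paragraph{Excursions:} Suppose a set of vertices with positive levels, including
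$o$, has been declared \emph{open}. An excursion starts at $(o,X)$ with
$X\sim\mu_o$. From a state $(v,x)$ it does one of the following.
\begin{itemize}
\item With probability $p$ it mutates. If $v=o$ this ends the excursion.
Otherwise $x$ is replaced by a draw from $K_v(x,\cdot)$.
\item With probability $p$ for each open neighbor $u$, it proposes $(u,x)$, and
accepts with probability $\min\{1,\,a_vq_u(x)/(a_uq_v(x))\}$.
\item With the remaining probability, or after a rejection, it repeats $(v,x)$.
\end{itemize}
We write $(V_k,X_k)$, $0\le k<\zeta$, for the states of the excursion, and call
each state a \emph{visit} to $V_k$.

\paragraph{Rounds:} A round has parameters $\rho$ and $J$, and uses
$L=\lceil10nC/(p\rho)\rceil$. It opens every vertex with $a_v>0$ and runs $J$
excursions in turn, cutting each off after $L$ states. After each excursion it
closes every vertex that has had more than $3CJ/p$ visits during the round. If $o$
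is closed, the remaining excursions are empty. The $j$th excursion gives the
statistics
\[
U^v_j(\varphi)=p\,a_v\sum_{k<\zeta\wedge L}\one\{V_k=v\}\,\varphi(X_k).
\]

\paragraph{The algorithm:}
\begin{itemize}
\item[(i)] Run a round with $\rho=1/(64\kappa^2R)$ and $J=\lceil B\gamma\rceil$,
where $B=CWpL$.
\item[(ii)] For every vertex $u$ and every neighbor $v\ne o$, compute
\[
\Psi_{uv}(b)=\frac1J\sum_{j=1}^J\min\big\{U^u_j(q_v/q_u)/b,\;B\big\},\qquad
\hat a_{uv}=\sup\{b>0:\Psi_{uv}(b)\ge3\},
\]
with $\sup\emptyset=0$. Then replace each $a_v$, $v\neq o$, by
$\max\{a_v,\max_u\hat a_{uv}\}$.
\item[(iii)] After performing (i) and (ii) $S$ times, run a final round with
$\rho=\epsilon^2/(16R)$ and $J=\lceil256\,pL\gamma/\epsilon^2\rceil$. Return
$\hat z=J^{-1}\sum_jU^*_j(1)$ and $\hat f=\sum_jU^*_j(f)/\sum_jU^*_j(1)$, where
$0/0=0$.
\end{itemize}
The function $\Psi_{uv}$ is nonincreasing and piecewise linear in $1/b$, so
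$\hat a_{uv}$ is found by sorting.

\subsection{Path selection by dynamic programming}
\label{sec:dp}

The second algorithm scores a path by a low quantile of its estimate of the
normalizing constant. Since that estimate is unbiased on every path, no path can
score much above the truth. A path that scores close to the truth leaves its
particles in a warm start.

Take $\xi$ and $N$ from Theorem~\ref{thm:select}, and let
$J=\lceil5\xi^{-2}\log(16nMS)\rceil$. We build paths $P_{s,v}$ from $o$ to $v$
with at most $s$ steps, and scores $b_{s,v}$. For every $s\ge0$, $P_{s,o}$ is the
path with no steps and $b_{s,o}=1$. For $s=1,\dots,S$ and $v\ne o$:
\begin{itemize}
\item[(i)] For each neighbor $u$ for which $P_{s-1,u}$ is defined, append $v$ to
$P_{s-1,u}$. Make $J$ fresh independent runs of SMC on this candidate path.
\item[(ii)] Score the candidate by the largest $b$ such that at least a fraction
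$1-s\xi+\xi/3$ of its runs have $\hat z\ge b$.
\item[(iii)] If there are any candidates, let $P_{s,v}$ be one of highest score,
and let $b_{s,v}$ be its score.
\end{itemize}
Return $P_{s,*}$ for the smallest $s$ with
$b_{s,*}\ge(1-S\xi)^2\max_rb_{r,*}$.

\subsection{Discussion of Theorem~\ref{thm:oracle}}

The proof has three parts. First, a successful SMC run yields a flow of small
energy from the source to each distribution on its path
(Lemma~\ref{lem:flow}). Second, the mass that an excursion fails to reach has a
Dirichlet form bounded by the probability that the excursion is cut off
(Lemma~\ref{lem:excursion}). Vertices off the path contribute only nonnegative
terms to this form, so nothing need be known about them. Third, those vertices
can still absorb excursions, and the limit on visits prevents this
(Lemma~\ref{lem:round}). It makes cut-off excursions rare, and it is unlikely to
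close a vertex whose level is nearly correct. Each round then extends the nearly
correct levels one step further along the unknown path.

Several ingredients are borrowed. The comparison of flows with Dirichlet forms,
and the harmlessness of extra edges, are the principles of Thomson and Rayleigh
\cite{DS}. He et al.\ \cite{He} use electrical flows, with a small part left
unrouted, to analyze annealing on a prescribed path. That a slowly mixing chain
still reaches a law with small Dirichlet form is the theme of \cite{Bal,Liu}.
Regeneration of simulated tempering at the source appears in \cite{GT,BCB}, and
estimation of its weights one level at a time in \cite{GLR}. That backward moves
can compensate for weights that are wrong by polynomial factors goes back to
Sinclair and Jerrum \cite{SJ}. What we add is the derivation of the flow from the
success of SMC alone, and the combination of one-sided levels with limits on
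visits, which tolerates arbitrary behavior off the path.

\section{Example: a mean field model with a first-order transition}
\label{sec:example}

Let $\X=\{-1,1\}^d$ and $m(x)=d^{-1}\sum_ix_i$, and fix an integer $\alpha\ge10$.
Consider
\[
q_{\beta,\omega}(x)=2^{-d}\exp\big\{d\big(\beta\,m(x)^3+\omega\,m(x)\big)\big\},
\qquad(\beta,\omega)\in\{0,1/d,2/d,\dots,\alpha\}^2,
\]
with nearest neighbors in the grid adjacent. The source is $(0,0)$ and the target
is $(\alpha,0)$. Away from the source, each kernel consists of $t\ge1$ random scan
Gibbs updates.

\begin{proposition}\label{prop:example}
Let $d\ge10$. Then $\pi(m\ge0.9)\ge1-e^{-0.3d}$, and the following hold.
\begin{itemize}
\item[(a)] Run SMC with $\omega=0$ on any fixed ladder
$0=\beta_0<\dots<\beta_S=\alpha$. The probability that some particle ever has
$|m|>1/(8\alpha)$ is at most $c_\alpha NSt\,e^{-d/(256\alpha^2)}$, where
$c_\alpha$ depends only on $\alpha$.
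\item[(b)] If $t=d^2$, then \ref{as:mix} holds with $S^*=3\alpha d$,
$\cE=e^{-2}$ and $\delta=4d^2e^{-0.3d}$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:example}. The obstruction in (a) is of the kind
found in \cite{BR}. The path in (b) turns on the field, raises $\beta$, and turns
the field off. Every edge of the grid has $L_2$ distance at most $e^2$, so the
shortest path with $L_2$ steps of that size is the one that fails. By (b),
Theorem~\ref{thm:select} finds a working path in polynomial time for fixed
$\epsilon$ and large $d$, with no knowledge of the phase diagram.
Theorem~\ref{thm:oracle} applies too, by the remark after Lemma~\ref{lem:step}.

\section{Conclusion}

On a candidate graph of polynomial size, the difficulty of path selection depends
on what is promised about the best path. If it has bounded $L_2$ steps and
kernels that mix from warm starts, an accurate path that is no longer can be
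found. If SMC merely works along it, in the sense of \ref{as:works}, its accuracy
can be matched at polynomial cost, but finding a comparable path is NP-hard. If
SMC is accurate only at the last step, even matching it can take exponential
time.

Our exponents and constants are large, we do not claim that they are optimal, and
we have not tested the algorithms numerically. It would be useful to know whether
the factor $n^2$ in \eqref{eq:cost} can be made linear.

\appendix

\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:oracle}}
\label{app:oracle}

Integer subscripts refer to the path in \ref{as:works}. For SMC on this path put
$Z_r=\hat z_r/z_r$. It is convenient to set $\mu_{S^*+1}=\pi$,
$\bar w_{S^*+1}=1$ and $Z_{S^*+1}=Z_{S^*}$. For fixed $1\le s\le S^*+1$ define
\begin{equation}\label{eq:mart}
H_r=\frac{Z_r}{N}\sum_{i=1}^Nh_{r,s}(X^i_r),\qquad0\le r<s.
\end{equation}
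Given the history up to time $r-1$, the value of $Z_r$ is known. The $X^i_r$ are
then independent, with common law proportional to
$\sum_i\bar w_r(X^i_{r-1})K_r(X^i_{r-1},\cdot)$. By \eqref{eq:h}, $(H_r)$ is
therefore a nonnegative martingale. It ends at $H_{s-1}=Z_s$ and has mean one.

For a family $g=(g_r)$ of functions from $\X$ to $[0,1]$, define
\[
\D_s(g)=\mu_0(g_0^2)+\sum_{r=1}^s\Big[\int(g_r-g_{r-1})^2\,d(\mu_{r-1}\wedge\mu_r)
+\frac12\iint\big(g_r(x)-g_r(y)\big)^2\mu_r(dx)K_r(x,dy)\Big],
\]
where $\mu_{r-1}\wedge\mu_r$ is the measure whose density is the minimum of the
two densities.

\begin{lemma}\label{lem:flow}
Assume \ref{as:works}. For every such $g$,
\begin{align}
\mu_s\big((1-g_{s-1})\one\{\bar w_s\le W\}\big)
&\ge\frac1{4\kappa}-\sqrt{R\,\D_{s-1}(g)},\qquad1\le s\le S^*,\label{eq:flow1}\\
\pi(g_{S^*})&\le4\eta+\sqrt{R\,\D_{S^*}(g)}.\label{eq:flow2}
\end{align}
\end{lemma}

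\begin{proof}
Fix $1\le s\le S^*+1$. Define a probability measure and a set of trajectories by
\[
\Q(dx_{0:s-1})=\bar w_s(x_{s-1})\,\mu_0(dx_0)\prod_{r=1}^{s-1}
\bar w_r(x_{r-1})K_r(x_{r-1},dx_r),\qquad
A=\{h_{r,s}(x_r)\le W\text{ for all }r<s\}.
\]
We first bound $\Q(A)$. Let $G$ be the intersection of the event in
\ref{as:works} with $\{\max_rH_r\le2\}$. On $G$, every particle satisfies
$h_{r,s}(X^i_r)\le NH_r/Z_r\le W$, so every ancestral line lies in $A$. By
\eqref{eq:unbiased},
\[
\Q(A)=\E\Big[\frac{Z_{s-1}}N\sum_i\bar w_s(X^i_{s-1})\one_A(X^i_{0:s-1})\Big]
\ge\E[Z_s\one_G].
\]
For $s\le S^*$, Doob's inequality gives $\Pr(G)\ge1/2-\eta\ge1/4$, so
$\Q(A)\ge1/(4\kappa)$. For $s=S^*+1$ we have
$\E(Z_s-1)_+=\E(1-Z_s)_+\le2\eta$. Doob's inequality for the submartingale
$(H_r-1)_+$ then gives $\Pr(\max_rH_r>2)\le2\eta$. In this case
$\Q(A)\ge(1-\eta)(1-3\eta)\ge1-4\eta$.

Under $\Q$, the coordinate $x_r$ has law $h_{r,s}\mu_r$, and the pair
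$(x_{r-1},x_r)$ has law $\mu_r(dx)K_r(x,dy)h_{r,s}(y)$. After restriction to $A$,
these laws are at most $W\mu_r$ and $W\mu_r(dx)K_r(x,dy)$ respectively. So for
$1\le r<s$ the restricted law of $x_{r-1}$ is at most $W\mu_{r-1}$ and also at most
$W\mu_r$. It is therefore at most $W(\mu_{r-1}\wedge\mu_r)$. Now write
\[
g_{s-1}(x_{s-1})=g_0(x_0)+\sum_{r=1}^{s-1}\big[g_r(x_{r-1})-g_{r-1}(x_{r-1})\big]
+\sum_{r=1}^{s-1}\big[g_r(x_r)-g_r(x_{r-1})\big].
\]
Apply the Cauchy--Schwarz inequality, giving weight $1/2$ to the squares from the
last sum, and integrate over $A$. This yields
\[
\int_Ag_{s-1}(x_{s-1})^2\,d\Q\le\big(1+3(s-1)\big)W\,\D_{s-1}(g)\le R\,\D_{s-1}(g).
\]
Hence $\int_A(1-g_{s-1}(x_{s-1}))\,d\Q\ge\Q(A)-\sqrt{R\,\D_{s-1}(g)}$. Both claims
follow, because $x_{s-1}$ has law $\mu_s$ under $\Q$ and
$\bar w_s(x_{s-1})\le W$ on $A$.
\end{proof}

We next study one excursion, with the levels and the open set held fixed.

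\begin{lemma}\label{lem:excursion}
There are functions $g_v:\X\to[0,1]$, depending only on the levels and the open
set, such that for every $v$ and every $\varphi$ that is bounded or nonnegative,
\begin{equation}\label{eq:occupation}
\E\,U^v(\varphi)=z_v\,\mu_v\big((1-g_v)\varphi\big).
\end{equation}
If $v_0,\dots,v_s$ are open and $a_{v_r}\le z_r$ for $r\le s$, then
$\D_s(g)\le\Pr(\zeta>L)$.
\end{lemma}

\begin{proof}
Put $g_v=1$ if $v$ is not open. Let $T$ be the sub-Markov transition kernel of the
excursion and let $\nu=\delta_o\otimes\mu_o$ be its initial law. Define the finite
measure
\[
\Lambda=\sum_{v\text{ open}}\frac{z_v}{a_v}\,\delta_v\otimes\mu_v .
\]
The Metropolis moves preserve $\Lambda$. So would the mutations, if a mutation at
$o$ applied $K_o$ instead of ending the excursion. Since $z_o/a_o=1$, it follows
that $\Lambda-\Lambda T=p\nu$, and hence
\begin{equation}\label{eq:tele}
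\Lambda T^k-\Lambda T^{k+1}=p\,\nu T^k\qquad(k\ge0).
\end{equation}
In particular $\Lambda T^L\le\Lambda$. Let $g(v,x)=g_v(x)\in[0,1]$ be the density
of $\Lambda T^L$ with respect to $\Lambda$. Summing \eqref{eq:tele} over $k<L$
gives $p\sum_{k<L}\nu T^k=(1-g)\Lambda$, which is \eqref{eq:occupation}.

Integrating $g$ against \eqref{eq:tele} with $k=L$ gives
\[
\Lambda(g^2)-\Lambda(g\cdot Tg)=p\,\nu T^L(g)\le p\Pr(\zeta>L).
\]
On the other hand, both $(1-T1)\Lambda$ and $\Lambda-\Lambda T$ equal $p\nu$.
Expanding a square therefore shows that
\[
\Lambda(g^2)-\Lambda(g\cdot Tg)=p\,\mu_o(g_o^2)
+\frac12\iint\big(g(y)-g(y')\big)^2\Lambda(dy)T(y,dy').
\]
The contributions to the last term of an edge $\{u,v\}$ with open ends, and of the
mutation at an open $v\ne o$, are respectively
\[
p\int(g_u-g_v)^2\min\Big\{\frac{q_u}{a_u},\frac{q_v}{a_v}\Big\}d\lambda
\qquad\text{and}\qquad
\frac{p\,z_v}{2a_v}\iint\big(g_v(x)-g_v(y)\big)^2\mu_v(dx)K_v(x,dy).
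\]
All contributions are nonnegative. Keep only those of the simple path
$v_0,\dots,v_s$, and use $a_{v_r}\le z_r$. What remains, including the term at the
source, is at least $p\,\D_s(g)$.
\end{proof}

Within a round, let $g^j$ be the family given by Lemma~\ref{lem:excursion} for the
$j$th excursion, conditionally on the past. For an empty excursion put $g^j=1$ and
$\zeta=0$. Every round of the algorithm has
\begin{equation}\label{eq:J}
J\ge pL\gamma\ge pL .
\end{equation}

\begin{lemma}\label{lem:round}
A round makes at most $4nCJ/p$ visits. If its levels satisfy
$z_r/C\le a_{v_r}\le z_r$ for all $r\le s$, then
$J^{-1}\sum_j\D_s(g^j)\le\rho$ with probability at least $1-(n+1)e^{-\gamma}$.
\end{lemma}

\begin{proof}
An excursion visits only vertices that were open when it began. So each vertex
receives at most $3CJ/p+L\le4CJ/p$ visits, which proves the first claim.

Let $r\le s$. The number of visits to $v_r$ in one excursion lies in $[0,L]$. By
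\eqref{eq:occupation}, its conditional mean is at most $z_r/(pa_{v_r})\le C/p$. By
Lemma~\ref{lem:chernoff} and \eqref{eq:J}, the total over the round is less than
$2CJ/p+L\gamma\le3CJ/p$, except with probability $e^{-\gamma}$. Thus none of
$v_0,\dots,v_s$ is closed, except with probability $ne^{-\gamma}$.

An excursion with $\zeta>L$ makes $L$ visits, so there are at most $4nCJ/(pL)$ such
excursions. Let $\rho_j$ be the conditional probability that the $j$th excursion
is one of them. By Lemma~\ref{lem:chernoff} and \eqref{eq:J}, except with
probability $e^{-\gamma}$,
\[
\sum_j\rho_j\le\frac{8nCJ}{pL}+2\gamma\le\frac{10nCJ}{pL}\le\rho J .
\]
While $v_0,\dots,v_s$ are open, Lemma~\ref{lem:excursion} gives
$\D_s(g^j)\le\rho_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We show by induction that, with high probability, after $s$ rounds
\begin{equation}\label{eq:invariant}
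a_v\le z_v\text{ for all }v,\qquad
a_{v_r}\ge z_r/C\text{ for all }r\le\min\{s,S^*\}.
\end{equation}
This holds for $s=0$. Condition on a history in which it holds after $s-1$ rounds,
and consider round $s$.

\emph{The levels remain lower bounds.} Fix adjacent vertices $u$ and $v\ne o$. By
\eqref{eq:occupation}, $U^u_j(q_v/q_u)$ has conditional mean at most $z_v$. Apply
Lemma~\ref{lem:chernoff} to $\chi_j=B^{-1}\min\{U^u_j(q_v/q_u)/z_v,B\}$. Except
with probability $e^{-\gamma}$, we get $\sum_j\chi_j<2J/B+\gamma\le3J/B$. Then
$\Psi_{uv}(z_v)<3$, and so $\hat a_{uv}\le z_v$.

\emph{The levels advance along the path.} Suppose $s\le S^*$, and take $u=v_{s-1}$
and $v=v_s$. Now let
\[
\chi_j=\frac{C}{Bz_s}\,U^u_j\big(w_s\one\{\bar w_s\le W\}\big).
\]
Since $w_s=\bar w_sz_s/z_{s-1}$ and $a_u\le z_{s-1}$, we have
$0\le\chi_j\le CpLW/B=1$. By \eqref{eq:occupation}, the conditional mean of
$\chi_j$ is
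\[
m_j=\frac CB\,\mu_s\big((1-g^j_{s-1})\one\{\bar w_s\le W\}\big).
\]
Apply Lemma~\ref{lem:round} with $s-1$ in place of $s$. On its event,
\eqref{eq:flow1} and concavity of the square root give
\[
\sum_jm_j\ge\frac{CJ}B\Big(\frac1{4\kappa}-\sqrt{R\rho}\Big)
=\frac{CJ}{8\kappa B}=\frac{8J}B .
\]
By Lemma~\ref{lem:chernoff}, except with further probability $e^{-\gamma}$, we have
$\sum_j\chi_j\ge4J/B-\gamma\ge3J/B$. As
$\Psi_{uv}(z_s/C)\ge(B/J)\sum_j\chi_j$, this gives $\hat a_{uv}\ge z_s/C$. Levels
never decrease, so \eqref{eq:invariant} holds after round $s$.

\emph{The final round.} Condition on \eqref{eq:invariant} with $s=S$. Put
$\bar g=J^{-1}\sum_jg^j_*$ and $\bar U(\varphi)=(Jz_*)^{-1}\sum_jU^*_j(\varphi)$.
On the event of Lemma~\ref{lem:round} with $s=S^*$, inequality \eqref{eq:flow2}
gives $\pi(\bar g)\le4\eta+\epsilon/4$.

For $|\varphi|\le1$ we have $|U^*_j(\varphi)|\le U^*_j(1)\le pLz_*$, and $U^*_j(1)$
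has conditional mean at most $z_*$. So $U^*_j(\varphi)/z_*$ has conditional second
moment at most $pL$. By \eqref{eq:occupation} and Chebyshev's inequality for
martingale differences,
\[
\Pr\Big(\big|\bar U(\varphi)-\pi\big((1-\bar g)\varphi\big)\big|>\frac\epsilon4\Big)
\le\frac{16\,pL}{J\epsilon^2}\le\frac1{16}.
\]
Outside the exceptional events we obtain
$|\bar U(\varphi)-\pi(\varphi)|\le4\eta+\epsilon/2$ for $\varphi=1$ and for
$\varphi=f$. The first case is the claim for $\hat z$. Since
$\bar U(f)=\hat f\,\bar U(1)$ and $|\hat f|\le1$,
\[
|\hat f-\pi(f)|\le|1-\bar U(1)|+|\bar U(f)-\pi(f)|\le8\eta+\epsilon .
\]

\emph{Failure probability and cost.} Each of the $S+1$ rounds involves at most
$nM+n+2\le4nM$ exceptional events of probability $e^{-\gamma}$. Their total
probability is at most $1/8$, and the two uses of Chebyshev's inequality add $1/8$.

A round makes $\bigO(nM\kappa J)$ visits, each of cost $\bigO(M)$. The first $S$
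rounds have $pL=\bigO(n\kappa^4NS)$ and $J=\bigO(n\kappa^6N^2S\gamma)$. The final
round has $pL=\bigO(n\kappa^2NS\epsilon^{-2})$ and
$J=\bigO(n\kappa^2NS\gamma\epsilon^{-4})$. Summing gives \eqref{eq:cost}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ras}}

\begin{lemma}\label{lem:variance}
On any path, $\Pr(\max_s|Z_s-1|>\eta)\le2\sigma^2/(N\eta^2)$ for $0<\eta\le1$.
\end{lemma}

\begin{proof}
Fix $s$, take $H_r$ from \eqref{eq:mart}, and put $H_{-1}=1$. Because $Z_r$ is known
at time $r-1$, the terms of
$\Sigma_s=\sum_{r<s}\one\{Z_r\le2\}(H_r-H_{r-1})$ are martingale differences. The
particles at time $r$ are conditionally independent and identically distributed.
Together with \eqref{eq:unbiased}, this gives
\[
\E\big[\one\{Z_r\le2\}(H_r-H_{r-1})^2\big]
\le\frac2N\E\big[Z_r\,h_{r,s}(X^1_r)^2\big]=\frac2N\,\mu_r(h^2_{r,s}).
\]
If $s$ is the first index with $|Z_s-1|>\eta$, then $Z_r\le2$ for all $r<s$, and so
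$\Sigma_s=Z_s-1$. Apply Chebyshev's inequality to $\Sigma_s$ and sum over $s$.
\end{proof}

By the lemma, \ref{as:works} holds with $\eta=\epsilon/16$, $\kappa=2$ and
$N=\lceil2V/\eta^3\rceil$. The corollary is Theorem~\ref{thm:oracle} with
tolerance $\epsilon/2$. \qed

\subsection{Proof of Theorem~\ref{thm:select}}
\label{app:select}

Integer subscripts now refer to the path in \ref{as:mix}. The main step shows that
an edge of this path can be appended to any path whose estimate is large enough.

\begin{lemma}\label{lem:step}
Assume the hypotheses of Theorem~\ref{thm:select}. Run SMC on any path that ends
at $v_{s-1}$, and then take one more step to $v_s$. Let $Z$ and $Z'$ be the last
two estimates, divided by $z_{s-1}$ and $z_s$ respectively. Then
\[
\Pr\big(Z\ge1/2,\ Z'<(1-\xi)Z\big)\le\xi/3 .
\]
\end{lemma}

\begin{proof}
Write $\mu=\mu_{s-1}$ and $K=K_{s-1}$, and put $\phi=\min\{\bar w_s,b\}$ with
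$b=1/(\cE\xi)$. Since $(w-b)_+\le w^2/(4b)$, we have $\mu(\phi)\ge1-\xi/4$. Also
$\mu(\phi^2)\le1/\cE$.

For any measurable set $F$, the probability measure $(1+\one_F-\mu(F))\mu$ is at
most $2\mu$. Hence \ref{as:mix} gives
\[
\big|\mu\big(\one_F(K\psi-\mu(\psi))\big)\big|\le\delta
\qquad\text{whenever }0\le\psi\le1 .
\]
Apply this to $F_1=\{K\phi<1-\xi/2\}$ with $\psi=\phi/b$, and to
$F_2=\{K(\phi^2)>2/\cE\}$ with $\psi=\phi^2/b^2$. For $F=F_1\cup F_2$ we obtain
\[
\mu(F)\le\frac{4b\delta}\xi+\cE b^2\delta=\frac{5\delta}{\cE\xi^2}\le\frac\xi{12N}.
\]
Let $\tilde X^i$ and $X^i$ be the particles at $v_{s-1}$ before and after the last
mutation there. By \eqref{eq:unbiased},
\[
\Pr\big(Z\ge1/2,\ \tilde X^i\in F\text{ for some }i\big)
\le2\E\Big[Z\sum_i\one_F(\tilde X^i)\Big]=2N\mu(F)\le\xi/6 .
\]
Condition on a history in which no $\tilde X^i$ lies in $F$. The variables
$\phi(X^i)$ are then independent and nonnegative, with means at least $1-\xi/2$
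and second moments at most $2/\cE$. By Lemma~\ref{lem:lower}, their average is
below $1-\xi$ with probability at most $\exp(-N\cE\xi^2/16)\le\xi/6$. That average
is at most $Z'/Z$, which proves the claim. If $v_{s-1}=o$, the $X^i$ are
independent draws from $\mu_o$, and only this last step is needed.
\end{proof}

Applying the lemma at each step of the path in \ref{as:mix}, after erasing any
loops, shows that \ref{as:works} holds with $\kappa=2$ and $\eta=\epsilon/8$.

\begin{proof}[Proof of Theorem~\ref{thm:select}]
There are at most $nMS$ candidates, and each is determined before its runs are
made. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}, the empirical
distribution function of $J$ independent draws is uniformly within $\xi/3$ of the
true one, except with probability $2e^{-2J\xi^2/9}\le1/(8nMS)$. We work on the
event, of probability at least $7/8$, that this holds for every candidate.

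Put $\theta=S\xi=\epsilon/8$. A fresh run on $P_{s,v}$ satisfies
\begin{equation}\label{eq:quantile}
\Pr(\hat z\ge b_{s,v})\ge1-s\xi\ge1-\theta .
\end{equation}
Markov's inequality then gives $b_{s,v}\le z_v/(1-\theta)$.

We claim that $b_{s,v_s}\ge(1-\xi)^sz_s$ for all $s\le S^*$. This is clear if
$v_s=o$, and in particular for $s=0$. Otherwise assume it for $s-1$, and consider
the candidate formed from $P_{s-1,v_{s-1}}$ and $v_s$. Since
$(1-\xi)^{s-1}\ge1/2$, inequality \eqref{eq:quantile} and Lemma~\ref{lem:step}
show that on this candidate
\[
\Pr\big(\hat z\ge(1-\xi)^sz_s\big)\ge1-(s-1)\xi-\xi/3=1-s\xi+2\xi/3 .
\]
The observed fraction is at least $1-s\xi+\xi/3$. So the score of the candidate is
at least $(1-\xi)^sz_s$, which proves the claim.

It follows that $b_{S^*,*}\ge(1-\theta)z_*\ge(1-\theta)^2\max_rb_{r,*}$. The
returned path therefore has at most $S^*$ steps. Its score is at least
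$(1-\theta)^3z_*\ge(1-3\theta)z_*$. Let $Z=\hat z/z_*$ for a fresh run on this
path. Then $\E Z=1$, and \eqref{eq:quantile} gives
\[
\E|Z-1|=2\E(1-Z)_+\le2(3\theta+\theta)=\epsilon .
\]
By \eqref{eq:unbiased}, $|\E\hat f-\pi(f)|=|\E[(1-Z)\hat f]|\le\epsilon$. The cost
is $\bigO(nMS\cdot J\cdot NS)$, as stated.
\end{proof}

\subsection{Proofs of the lower bounds}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We use H\aa stad's theorem \cite{Has} on systems of linear equations modulo $2$
with three variables per equation. For every fixed $\delta\in(0,1/4)$, it is
NP-hard to distinguish systems in which some assignment satisfies a fraction
$1-\delta$ of the equations from systems in which none satisfies more than
$1/2+\delta$. Take $\delta=1/(200c)$ and a system $\langle A_i,x\rangle=b_i$,
$1\le i\le k$, padded to have $3k$ variables. We may assume that $k$ exceeds any
constant depending on $c$.

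\emph{The instance.} Let $\ell=\lceil\delta^{-1}\log k\rceil$. A point of $\X$
consists of $\ell$ registers, each holding a pair
$(i,y)\in\{1,\dots,k\}\times\{0,1\}$. Define three laws for a register. Let
$\upsilon$ be uniform, let $\alpha(i,0)=3/(4k)$ and $\alpha(i,1)=1/(4k)$, and let
$\beta(i,y)=\alpha(i,y+b_i)$.

The graph has vertices $u_0=o,u_1,\dots,u_\ell=*$, where $u_l$ has law
$\beta^{\otimes l}\otimes\alpha^{\otimes(\ell-l)}$. Between $u_{l-1}$ and $u_l$
lies block $l$. It consists of $3k$ layers, the $j$th containing two vertices
$(l,j,0)$ and $(l,j,1)$. Consecutive layers are completely joined, the first layer
is joined to $u_{l-1}$, and the last is joined to $u_l$. Every vertex of block $l$
has law $\beta^{\otimes(l-1)}\otimes\upsilon\otimes\alpha^{\otimes(\ell-l)}$.

The kernel at $(l,j,1)$ applies the involution $(i,y)\mapsto(i,y+A_{ij})$ to
register $l$. All other kernels, apart from $K_o$, are the identity. We take each
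$q_v$ to be normalized. The restrictions in the last sentence of the theorem hold,
and $n=\ell(6k+1)+1$. Set $S=n$ and $N=\lceil4\cdot10^7n^2k^{4/3}\rceil$. Then
$nN\le k^5$ for large $k$.

\emph{A good assignment gives a good path.} Suppose $x$ violates at most a
fraction $\delta$ of the equations. Take the simple path through the vertices
$(l,j,x_j)$. Its kernels are deterministic, so $h_{r,s}$ is the product of the
weights met between times $r$ and $s$. Block $l$ has nontrivial weights only on
entry and on exit. Both are at most $2$ and depend only on register $l$. The
registers are independent under $\mu_r$.

At most two blocks contribute exactly one weight to $h_{r,s}$. If a block
contributes both, its register has law $\alpha$ under $\mu_r$, and the product of
its weights is $\beta(i,y+\langle A_i,x\rangle)/\alpha(i,y)$. Given $i$, this
product equals $1$ if equation $i$ holds. Otherwise it has second moment
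$\frac34\cdot\frac19+\frac14\cdot9=\frac73$. Therefore
\[
\mu_r(h_{r,s}^2)\le16\,(1+4\delta/3)^\ell\le20k^{4/3},\qquad
\sigma^2\le20n^2k^{4/3}.
\]
By Lemma~\ref{lem:variance}, \ref{as:works} holds with $\kappa=2$ and $\eta=1/100$.

\emph{A good path gives a good assignment.} Take any path from $o$ to $*$, and run
SMC with $N'\le k^{5c}$ particles. At the last visit to $o$, the particles are
independent draws from $\mu_o$. The later kernels compose to a deterministic map
$F$, so each final particle is the image under $F$ of one of these draws. On
register $l$, the map is $(i,y)\mapsto(i,y+\langle A_i,x^l\rangle)$, where $x^l_j$
is the parity of the number of later visits to $(l,j,1)$.

Suppose each of $x^1,\dots,x^\ell$ violates at least $2/5$ of the equations. Let
$\nu$ be the image of $\mu_o$ under $F$. Both $\nu$ and $\pi$ are product laws, and
a violated equation has Hellinger affinity $\sqrt3/2$. Hence
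\[
\sum_{y\in\X}\min\{\nu(y),\pi(y)\}\le\sum_{y\in\X}\sqrt{\nu(y)\pi(y)}
\le\Big(1-\frac25\Big(1-\frac{\sqrt3}2\Big)\Big)^\ell\le e^{-\ell/20}\le k^{-10c}.
\]
So the set $D=\{\nu>\pi\}$ has $\nu(D^c)+\pi(D)\le k^{-10c}$. The probability that
some final particle lies outside $D$ is at most $N'\nu(D^c)$. By
\eqref{eq:unbiased}, the probability that all lie in $D$ and $\hat z\ge1/2$ is at
most $2\pi(D)$. Thus $\Pr(\hat z\ge1/2)\le(k^{5c}+2)k^{-10c}<1/2$.

\emph{The reduction.} Run the supposed algorithm for its allotted time. Accept if
it returns a path for which some $x^l$ satisfies more than $3/5$ of the equations.
Systems of the first kind are accepted with probability at least $1/2$. Systems of
the second kind are never accepted. Hence $\mathrm{NP}\subseteq\mathrm{RP}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
Let $\X=\{0,1\}^k$ with uniform law $\upsilon$. The family is indexed by
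$\theta\in\X$. Put $\mu_o=(\delta_0+\upsilon)/2$ and
$\pi=(\delta_\theta+\upsilon)/2$. Join $o$ to $*$ by one block of $k$ layers as
above, in which every vertex has law $\upsilon$. The kernel at $(j,1)$ flips bit
$j$, and all other kernels apart from $K_o$ are the identity. All densities are
normalized.

Run SMC with one particle through the vertices $(j,\theta_j)$. The intermediate
estimates equal $2^{-k}/\mu_o(X_0)\ge2^{-k}$, and the final estimate is
$\pi(X_0+\theta)/\mu_o(X_0)=1$. This verifies \ref{as:works}.

Take $f(x)=(-1)^{x_1}$, so that $\pi(f)=(-1)^{\theta_1}/2$. An estimate with error
less than $1/2$ determines $\theta_1$. Let $\theta$ be uniform, and consider an
algorithm of cost at most $Q$. Compare its run with a run, using the same random
choices, in which every evaluation of $q_*$ returns $2^{-k-1}$. The second run is
independent of $\theta$. The two agree unless it evaluates $q_*$ at $\theta$ within
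its first $Q$ calls, which has probability at most $Q2^{-k}$. The success
probability is therefore at most $1/2+Q2^{-k}$, so $Q\ge2^k/4$.
\end{proof}

\section{The mean field example}
\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Suppose $\beta+\omega\ge\alpha$. A configuration with $m<0.9$ has weight at most
$e^{-\alpha d/10}$ times that of the configuration with $m=1$. Therefore
\begin{equation}\label{eq:plus}
\mu_{\beta,\omega}(m<0.9)\le2^de^{-\alpha d/10}\le e^{-0.3d}.
\end{equation}
This includes the claim about $\pi$.

(a) Put $m_0=1/(8\alpha)$. By Hoeffding's inequality,
$\mu_o(|m|>m_0)\le2e^{-dm_0^2/2}$, which deals with the initial particles. If these
all have $|m|\le m_0$, the first particle to leave that region enters
$F=\{m_0<|m|\le m_0+2/d\}$. Here we regard the particles as making their Gibbs
updates in parallel. Up to that time all weights were evaluated at points with
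$|m|\le m_0$, so the current estimate satisfies $\hat z_s\ge e^{-\alpha dm_0^3}$.
Also
\[
z_s\mu_s(F)\le2\exp\big\{\alpha d(m_0+2/d)^3-dm_0^2/2\big\}.
\]
Identity \eqref{eq:unbiased} holds after any number of Gibbs updates within a step.
So the first exit occurs at a given update with probability at most
\[
Ne^{\alpha dm_0^3}z_s\mu_s(F)\le c'_\alpha N\exp\{2\alpha dm_0^3-dm_0^2/2\}
=c'_\alpha Ne^{-dm_0^2/4}.
\]
Summing over the $St$ updates proves (a).

(b) Follow the grid from $(0,0)$ to $(0,\alpha)$, then to $(\alpha,\alpha)$, then
to $(\alpha,0)$. On every edge $e^{-1}\le w_s\le e$, so $\bar w_s\le e^2$ and the
$L_2$ distance is at most $e^2$. On the first leg the spins are independent. The
distance from equilibrium after $d^2$ updates is then at most the probability that
some site was never updated, which is at most $de^{-d}$.

On the other legs $\beta+\omega\ge\alpha$. Given $y=d^{-1}\sum_{j\ne i}x_j$, the
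log odds of $x_i=1$ are $6\beta y^2+2\beta/d^2+2\omega$. For $0.8\le y\le1$ they
are at least $2\alpha$. On this range the conditional probability of $x_i=1$ has
derivative in $y$ at most $12\alpha e^{-2\alpha}\le1/4$.

Couple two chains by using the same site and the same uniform variable. Suppose
both have $m\ge0.9$ and they differ at $r$ sites. Their values of $y$ are at least
$0.8$ and differ by at most $2r/d$. So the expected number of differences after one
update is at most $r-r/d+r/(2d)$. Start one chain from $\nu\le2\mu_s$ and the other
from $\mu_s$. By \eqref{eq:plus}, at each time the probability that either has
$m<0.9$ is at most $3e^{-0.3d}$. With $t=d^2$ this gives
\[
\|\nu K_s-\mu_s\|_{\mathrm{TV}}\le d\Big(1-\frac1{2d}\Big)^t+3te^{-0.3d}
\le4d^2e^{-0.3d}.\qedhere
\]
\end{proof}

\section{Concentration inequalities}

The following bounds are standard. We include the short proofs.

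\begin{lemma}\label{lem:chernoff}
Let $\chi_1,\dots,\chi_J\in[0,1]$ be adapted to a filtration $(\mathcal F_j)$, and
let $m_j=\E[\chi_j\mid\mathcal F_{j-1}]$. Each of the events
\[
\sum_j\chi_j\ge2\sum_jm_j+\gamma\qquad\text{and}\qquad
\sum_j\chi_j\le\frac12\sum_jm_j-\gamma
\]
has probability at most $e^{-\gamma}$.
\end{lemma}

\begin{proof}
By convexity, $\E[e^{\chi_j}\mid\mathcal F_{j-1}]\le1+(e-1)m_j\le e^{2m_j}$ and
$\E[e^{-\chi_j}\mid\mathcal F_{j-1}]\le1-(1-e^{-1})m_j\le e^{-m_j/2}$. So
$\exp\sum_j(\chi_j-2m_j)$ and $\exp\sum_j(m_j/2-\chi_j)$ have mean at most one.
Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $Y_1,\dots,Y_N$ be independent and nonnegative, with $\E Y_i\ge a$ and
$\E Y_i^2\le v$. Then $\Pr(N^{-1}\sum_iY_i\le a-u)\le e^{-Nu^2/(2v)}$ for all
$u>0$.
\end{lemma}

\begin{proof}
Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we have
$\E e^{-\theta Y_i}\le\exp(-\theta a+\theta^2v/2)$ for $\theta>0$. Apply Markov's
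inequality to $\exp(-\theta\sum_iY_i)$ with $\theta=u/v$.
\end{proof}

\end{document}
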